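# A Short Proof of the Optimum Bandwidth Theorem for Repeated Measurements Data

Claude

*Autonomous unpublished manuscript*

Suppose that $m$ experimental units are each measured at the same $n$ points, spaced $O(1/n)$ apart, and that their mean curve $f$ is estimated by a Gasser–Müller smoother whose kernel is a symmetric density on $[-1,1]$. Errors are uncorrelated between units, and within a unit they have a stationary correlation function with a corner at 0. Under smoothness conditions and for $m/n=O(1)$, Hart and Wehrly (1986) expanded the mean squared error at an interior point with $f''(x)\ne0$. They showed that an explicit bandwidth of order $m^{-1/3}$ eventually beats every vanishing bandwidth whose ratio to it stays away from 1.

We give a short, self-contained proof of this theorem. The kernel weights are the distribution of a random point rounded to the design, so bias and variance can be read off from Taylor's formula. Optimality then follows from a sum of two squares, with no division into cases. The proof uses no Lipschitz conditions, needs $f''$ only at $x$, and allows $m=o(n^{3/2})$.

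KEY WORDS: Correlated errors; Gasser–Müller estimator; Growth curves; Second-order optimality.

## 1. INTRODUCTION

Let $f$ be a mean response function on $[0,1]$, observed with error on each of $m$ units. If the errors within a unit have variance $\sigma^2$ and a continuous correlation function, then a kernel estimator of $f(x)$ has mean squared error (MSE) asymptotic to $\sigma^2/m$ for a wide range of bandwidths $h$. The choice among these bandwidths is decided by terms of smaller order. The main result of Hart and Wehrly (1986), their Theorem 3, identifies these terms and proves that their minimizer is optimum for the exact MSE.

Their proof has three stages. First the variance and bias are approximated by integrals, using their Theorem 1 and a result of Gasser and Müller (1984). Next the integrals are expanded in $h$. Finally the remainders are compared with the leading terms, by one argument when $mh^3$ is bounded and by another when $mh^3\to\infty$.

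Later work has widened the model and the class of estimators. Ferreira, Núñez-Antón, and Rodríguez-Póo (1997) and Benhenni and Rachdi (2006) allowed nonstationary errors. Benhenni and Degras (2011) obtained expansions for local polynomial estimators when $nh^2\to\infty$ and minimized the asymptotic MSE. Benelmadani, Benhenni, and Louhichi (2018a,b) studied trapezoidal and projection estimators. Their optimality statements bound a limiting ratio of integrated errors by 1, for competitors with $mh^3$ bounded. For the strict inequality against the whole class of competitors, the simplest earlier proof that we know is the original one.

Here we shorten that proof in two ways. We expand the exact discrete MSE, which makes the approximating integrals unnecessary. We also measure every remainder against the sum of the competing and optimum bandwidths, which lets one inequality handle all competitors. Our starting point is not new. The estimator of Gasser and Müller (1979) is well known to be the convolution of a kernel with a step function through the data (see Chu and Marron 1991), and treating smoothing weights as probabilities is standard (see Stone 1977).

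Section 2 sets out the model. Section 3 states the theorem and its companion for smooth correlation functions, and Section 4 compares the new argument with the old. Complete proofs are in the Appendix. They rely on none of the results just cited.

## 2. THE MODEL AND THE ESTIMATOR

The observations are

$$y_i(x_j)=f(x_j)+\varepsilon_i(x_j),\qquad i=1,\ldots,m,\quad j=1,\ldots,n,$$

at fixed points $0\le x_1<\cdots<x_n\le1$. The errors have mean 0 and are uncorrelated for different $i$, and

$$\operatorname{cov}(\varepsilon_i(x_j),\varepsilon_i(x_k))=\sigma^2\rho(x_j-x_k).$$

Here $\sigma^2>0$, and $\rho$ is an even function with $|\rho|\le\rho(0)=1$. The means $\bar y(x_j)=m^{-1}\sum_i y_i(x_j)$ therefore have expectations $f(x_j)$ and covariances $(\sigma^2/m)\rho(x_j-x_k)$.

Put $s_0=0$, $s_n=1$, and $s_j=(x_j+x_{j+1})/2$ for $0<j<n$. For $h>0$ the estimator is

$$\hat f_h(x)=\sum_{j=1}^n w_j\,\bar y(x_j),\qquad w_j=h^{-1}\int_{s_{j-1}}^{s_j}K\!\left(\frac{x-u}{h}\right)du. \tag{2.1}$$

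We fix $x\in(0,1)$ and assume the following throughout.

- The kernel $K$ is a probability density on $[-1,1]$, symmetric about 0.
- Every point in some fixed neighborhood of $x$ lies within $\delta=O(1/n)$ of a design point.

Both conditions belong to Hart and Wehrly's setting. They mention symmetry after their (1.2) and use it in their bias expansion. The second condition follows from their spacing assumption $\max_j|x_j-x_{j-1}|=O(1/n)$, understood to include the gaps at the ends of $[0,1]$. Some such reading is necessary, since otherwise the design could stay away from $x$ altogether.

## 3. ASYMPTOTIC MEAN SQUARED ERROR AND THE OPTIMUM BANDWIDTH

Write $\mathrm{MSE}(h)=E(\hat f_h(x)-f(x))^2$, and define the positive constants

$$\sigma_K^2=\int_{-1}^1u^2K(u)\,du,\qquad C_K=2\int_{-1}^1\!\int_v^1(u-v)K(u)K(v)\,du\,dv.$$

*Theorem 1.* In the setting of Section 2, let $n,m\to\infty$ with $m=o(n^{3/2})$, as holds in particular when $m/n=O(1)$. Suppose that $f''(x)$ exists and is nonzero, and that $\rho$ has one-sided derivatives at 0 with $\rho'(0-)\ne\rho'(0+)$.

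(a) If $h\to0$, then

$$\mathrm{MSE}(h)\sim\frac{\sigma^2}{m}\bigl(1+\rho'(0+)C_Kh\bigr)+\frac{h^4\sigma_K^4(f''(x))^2}{4}. \tag{3.1}$$

(b) Let

$$h_m=\left[\frac{\sigma^2\rho'(0-)C_K}{\sigma_K^4(f''(x))^2}\right]^{1/3}m^{-1/3}.$$

If $h_{n,m}\to0$ and $\liminf|h_m/h_{n,m}-1|>0$, then $\mathrm{MSE}(h_m)<\mathrm{MSE}(h_{n,m})$ for all sufficiently large $n$ and $m$.

*Proof.* Given in the Appendix.

*Theorem 2.* Keep the assumptions of Theorem 1, but replace the condition on $\rho$ by the condition that $\rho''(0)$ exists and is nonzero. If $h\to0$, then

$$\mathrm{MSE}(h)\sim\frac{\sigma^2}{m}\bigl(1+\rho''(0)\sigma_K^2h^2\bigr)+\frac{h^4\sigma_K^4(f''(x))^2}{4}. \tag{3.2}$$

If also $m/n\to0$, then the conclusion of Theorem 1(b) holds with $h_m$ replaced by

$$h_m^*=\left[\frac{-2\sigma^2\rho''(0)}{\sigma_K^2(f''(x))^2}\right]^{1/2}m^{-1/2}.$$

*Proof.* Given in the Appendix.

*Remarks.*

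1. Theorems 1 and 2 contain Theorems 3 and 4 of Hart and Wehrly (1986), respectively. Those results also require that $K$ and $\rho$ be Lipschitz continuous, that $f$ be twice continuously differentiable on $[0,1]$, and that $h\ge\min_j|x-x_j|$.

2. The shorter proof loses no precision. Substituting (A.2) and (A.3) into (A.1) shows that the two sides of (3.1) differ by
$$o(h^4+h/m)+O\bigl(1/(nm)+h^2/n+1/n^2\bigr).$$
This is the remainder that Hart and Wehrly obtain in the course of their proof.

3. At the end of their Section 4, Hart and Wehrly suggested that $h_m$ would be too large to be optimum when $m/n\to\infty$. Theorem 1 shows that it remains optimum as long as $m=o(n^{3/2})$. The same range appears in Corollary 4 of Benhenni and Degras (2011), which concerns the asymptotic MSE of local polynomial fits on an equally spaced design. We do not claim that this range is the widest possible.

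## 4. DISCUSSION

Like the original proof, ours uses the decomposition into variance and squared bias, the local expansions of $f$ and $\rho$, and the fact that rounding to the design moves a point by $O(1/n)$. The first saving comes from the order in which these are used. If one replaces sums by integrals first, one must control increments of $f$ and $\rho$ on every cell of the design, and this calls for Lipschitz conditions and two approximation results. If one expands first, the rounding error enters only through the functions $t$, $t^2$, and $|t|$, where its effect is evident.

The second saving comes from the scale $(h+h_m)^4$. The scale $m^{-4/3}$ is too small to absorb the remainder when $h$ is much larger than $h_m$, which is why the original proof needs a second case. The scale $(h+h_m)^4$ absorbs the remainder for every $h\to0$, and the excess MSE of every competitor in Theorem 1(b) is of that same order. Sequences for which $mh^3$ is neither bounded nor divergent to infinity are covered without passing to subsequences.

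## APPENDIX: PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1.* Let $U$ and $V$ be independent with density $K$, so that $EU=0$, $EU^2=\sigma_K^2$, and $E|U-V|=C_K$. Let $X$ and $Z$ be the design points nearest to $x-hU$ and $x-hV$ (ties have probability 0). For small $h$, the points $x-hU$ and $x-hV$ lie in $[0,1]$, and rounding moves each by at most $\delta$. Since $(s_{j-1},s_j)$ is the cell of points nearest to $x_j$, (2.1) says that $w_j=P(X=x_j)$. Hence, exactly,

$$\mathrm{MSE}(h)=\frac{\sigma^2}{m}\,E\rho(X-Z)+\bigl(Ef(X)-f(x)\bigr)^2. \tag{A.1}$$

Put $\beta=\sigma_K^2f''(x)/2\neq0$ and $\lambda=\rho'(0-)$. Because $\rho$ is even and has a maximum and a corner at 0, we have $\lambda=-\rho'(0+)>0$. As $t\to0$,

$$f(x+t)=f(x)+f'(x)t+\tfrac12f''(x)t^2+o(t^2),\qquad \rho(t)=1-\lambda|t|+o(|t|).$$

Take $t=X-x=-hU+O(1/n)$ in the first formula and $t=X-Z=h(V-U)+O(1/n)$ in the second. In both cases $|t|$ is at most the nonrandom quantity $2(h+\delta)\to0$, so the remainders are uniform in $U$ and $V$. Taking expectations gives

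$$Ef(X)-f(x)=\beta h^2+o(h^2)+O(1/n), \tag{A.2}$$

$$E\rho(X-Z)=1-\lambda C_Kh+o(h)+O(1/n). \tag{A.3}$$

Write $g=h_m$, so that $\sigma^2\lambda C_K/m=4\beta^2g^3$. The condition $m=o(n^{3/2})$ says that $1/n=o(g^2)$. The remainders in (A.2) and (A.3) are thus $o((h+g)^2)$ and $o(h+g)$, respectively. Since $1/m=O(g^3)$, (A.1) becomes

$$\mathrm{MSE}(h)=\frac{\sigma^2}{m}+\beta^2(h^4-4g^3h)+o\bigl((h+g)^4\bigr). \tag{A.4}$$

The explicit terms in (A.4) form the right side of (3.1), and their sum is eventually at least $\sigma^2/(2m)+\beta^2h^4$. As $(h+g)^4=O(h^4+1/m)$, part (a) follows.

For part (b), apply (A.4) to $h=h_{n,m}$ and to $g$, and subtract. The identity

$$h^4-4g^3h+3g^4=(h^2-g^2)^2+2g^2(h-g)^2$$

yields

$$\frac{\mathrm{MSE}(h)-\mathrm{MSE}(g)}{(h+g)^4}\ \ge\ \beta^2\left(\frac{h-g}{h+g}\right)^2+o(1). \tag{A.5}$$

By hypothesis there is a $c>0$ such that eventually $|h-g|\ge ch$, and then $h+g\le2h+|h-g|\le(1+2/c)|h-g|$. The right side of (A.5) is therefore eventually positive. ∎

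*Proof of Theorem 2.* Equations (A.1) and (A.2) are unchanged. Now $\rho(t)=1+\rho''(0)t^2/2+o(t^2)$ with $\rho''(0)<0$. Since $E(U-V)^2=2\sigma_K^2$, the substitution that gave (A.3) now gives

$$E\rho(X-Z)=1+\rho''(0)\sigma_K^2h^2+o(h^2)+O(1/n). \tag{A.6}$$

Because $1/n=o(m^{-1/2})$, both sides of (3.2) equal $\sigma^2/m+\beta^2h^4+o(1/m+h^4)$. This proves (3.2).

Next let $g=h_m^*$, so that $-\sigma^2\rho''(0)\sigma_K^2/m=2\beta^2g^2$. If $m/n\to0$, then $1/n=o(g^2)$, and the remainders in (A.2) and (A.6) are both $o((h+g)^2)$. Since $1/m=O(g^2)$, (A.1) becomes

$$\mathrm{MSE}(h)=\frac{\sigma^2}{m}+\beta^2(h^4-2g^2h^2)+o\bigl((h+g)^4\bigr).$$

Hence $\mathrm{MSE}(h)-\mathrm{MSE}(g)=\beta^2(h^2-g^2)^2+o((h+g)^4)$. So (A.5) holds again, and its right side is eventually positive as before. ∎
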